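\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{remark}{\bf Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\rms}[1]{\Vert #1\Vert_{\mathrm{rms}}}

\begin{document}

\title{A Short Proof of the Convergence Bound for Federated Split Learning with Pruning and Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated split learning (FedSL) lets edge devices train a large model by handing its later layers to a server. Zhang, Ni and Wang added model pruning, gradient quantization and activation dropout to FedSL, and bounded the average squared gradient norm of the resulting scheme. Their proof tracks the loss, the client drift and the compression errors over several pages. In this letter, we derive the same bound in a few lines from a single server update, with the same constants and for the whole range of learning rates. The argument gives a smaller bound that holds in every round, whatever the pruning rule, quantizer and aggregation interval. It also shows that the original inequality is a consequence of boundedness and does not certify progress in training.
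\end{abstract}

\section{Introduction}
Devices at the edge of a wireless network hold useful data, but often lack the memory and computing power to train a full neural network. Federated split learning (FedSL) \cite{splitfed} leaves only the first layers on the devices, which train in parallel with a server and periodically average their models. To reduce the load further, Zhang, Ni and Wang \cite{source} introduced a lightweight scheme with client-side pruning, quantized gradients and activation dropout. Their main result \cite[Theorem~1]{source} bounds the squared gradient norm averaged over $T$ rounds.

Such bounds are usually proved by a descent argument. The authors in \cite{yu} analyzed periodic model averaging by bounding the drift of the local models from their mean, inserting this bound into the smoothness inequality for the loss, and summing over rounds. The authors in \cite{adaptsfl} gave a bound for FedSL that accounts for the split layer and the aggregation interval. More recently, the authors in \cite{splitcom} and \cite{splitlite} treated activation reuse and low-rank compression, again through client drift and gradient perturbation. These results concern other algorithms. The only earlier proof of \cite[Theorem~1]{source} that we know is the original one, which follows the pattern of \cite{yu} with further estimates for pruning and quantization.

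However, this theorem does not need a descent argument. Its hypotheses bound the weights, and hence the length of a server step. That step is neither pruned nor quantized, so its length controls the server-side gradient. The client-side gradient is already dominated by one term of the claimed bound. This observation leads to two contributions:
\begin{itemize}
\item We prove \cite[Theorem~1]{source} from one identity, using only the triangle, Jensen and arithmetic--geometric mean inequalities. There is no descent inequality, no recursion for the drift, no analysis of masks or quantization noise, and no telescoping sum. Neither lemma of \cite{source} is used.
\item We obtain a stronger conclusion from three of the six original assumptions. It holds round by round, and is at most three quarters of the original bound.
\end{itemize}

\section{System Model}
We use the model of \cite{source}. A server and $K$ clients train a network $\w=[\w_{c};\w_{s}]$ with $L$ layers. The block $\w_c$ holds layers $1,\ldots,L_c$, and the block $\w_s$ holds the rest. The global loss is
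\begin{equation}\label{loss}
F(\w)=\frac1K\sum_{k=1}^K F_k(\w),
\end{equation}
where $F_k$ is the loss of client $k$, and $\w^*$ denotes a minimizer of $F$. We write $\nabla_c$ and $\nabla_s$ for the two blocks of a gradient.

\subsection{Lightweight FedSL}
At the start of round $t\in\{1,\ldots,T\}$, client $k$ holds $\w_{c,k,t}$ and the server holds $\w_{s,t}$. As in \cite{source,yu}, performance is measured at the averaged model $\w_t$, where
\begin{equation}
\w_{k,t}=[\w_{c,k,t};\w_{s,t}],\qquad \w_t=\frac1K\sum_{k=1}^K\w_{k,t}.
\end{equation}
A round with learning rate $\eta$ has the following steps.

\subsubsection{Forward and Backward Propagation}
Each client sends its activations to the server after dropout. Backpropagation produces $[\g_{c,k,t};\g_{s,k,t}]$, a fresh draw at $\w=\w_{k,t}$ of the stochastic gradient $\g_k(\w)=[\g_{c,k}(\w);\g_{s,k}(\w)]$.

\subsubsection{Server-Side Model Updating}
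The server takes the step
\begin{equation}\label{server}
\w_{s,t+1}=\w_{s,t}-\frac{\eta}{K}\sum_{k=1}^K\g_{s,k,t}.
\end{equation}

\subsubsection{Client-Side Model Pruning and Updating}
The target sparsity is $\rho_t=\rho_f+(t/T-1)^3\rho_f$, where $\rho_f$ is the final pruning rate. A client below this target reaches it with a binary mask $\mathbf{m}_{k,t}$ that removes the coordinates where $|\w_{c,k,t}\odot\g_{c,k,t}|$ is smallest. With a stochastic $q$-bit quantizer $Q$, the update is
\begin{equation}
\w_{c,k,t+1}=\mathbf{m}_{k,t}\odot\w_{c,k,t}-\eta\,Q(\mathbf{m}_{k,t}\odot\g_{c,k,t}).
\end{equation}

\subsubsection{Client-Side Model Aggregation}
Once in $I$ rounds, all client-side models are replaced by their mean.

\section{Convergence Analysis}
This section states the hypotheses, a bound for a single round, and the theorem that follows from it. We need only Assumptions 1, 2 and 4 of \cite{source}, which read as follows for each client $k$.

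\begin{assumption}[Smoothness]\label{smooth}
For all $\w$ and $\w'$,
\begin{equation}
\Vert\nabla F_k(\w)-\nabla F_k(\w')\Vert\le\beta\Vert\w-\w'\Vert.
\end{equation}
\end{assumption}

\begin{assumption}[Unbiasedness]\label{unbiased}
For all $\w$,
\begin{equation}
\E[\g_k(\w)]=\nabla F_k(\w).
\end{equation}
\end{assumption}

\begin{assumption}[Second moments]\label{moments}
For all $\w$ and $1\le t\le T+1$,
\begin{align}
\E\Vert\g_k(\w)\Vert^2&\le G^2:=\textstyle\sum_{l=1}^{L}G_l^2,\label{G}\\
\E\Vert\g_{c,k}(\w)\Vert^2&\le G_c^2:=\textstyle\sum_{l=1}^{L_c}G_l^2,\label{Gc}\\
\E\Vert\w_{k,t}\Vert^2&\le W^2:=\textstyle\sum_{l=1}^{L}W_l^2.\label{W}
\end{align}
\end{assumption}

We have made three conventions of \cite{source} explicit. First, that paper writes $F$ for every client's loss, which is covered by taking $F_k=F$. Second, $G_l^2$ is the bound for layer $l$. Only the total \eqref{G} is displayed there, but \eqref{Gc} is used as part of the same assumption in both appendices, including at the averaged model. Third, the weight bound is printed for all $\w$. It cannot hold on the whole parameter space, and we require it only for the models that the algorithm produces. Remark~\ref{literal} covers the alternative reading, with totals only and the weight bound imposed at $\w^*$ as well.

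The other assumptions of \cite{source} bound the gradient variance by $\sum_l\sigma_l^2$, the mean squared pruning error by $\rho_t\E\Vert\w\Vert^2$, and the variance of the unbiased quantizer by $\sum_lJ_l^2$. We do not use them, so $\sigma_l^2$ and $J_l^2$ may be any nonnegative numbers below.

\begin{lemma}\label{round}
Under Assumptions 1--3, if $0<\eta\le\frac1{2\beta}$, then every round $t$ satisfies
\begin{equation}\label{oneround}
\E\Vert\nabla F(\w_t)\Vert^2\le G_c^2+\frac{3GW}{\eta}.
\end{equation}
\end{lemma}

\begin{proof}
The proof is given in Appendix A.
\end{proof}

With $\vartheta=F(\w_1)-F(\w^*)\ge0$, the right-hand side of \cite[Theorem~1]{source} is
\begin{align}\label{B}
B={}&\frac{2\vartheta}{\eta T}+\sum_{l=1}^{L}\Big(\frac{\beta\eta}{K}\sigma_l^2+\frac1\eta G_l^2+\frac{4(4\beta^2+1)}{\eta}W_l^2\Big)\nonumber\\
&+\sum_{l=1}^{L_c}\Big(\frac{\beta\eta}{K}\sigma_l^2+\frac{(4\beta^2+1)(8\eta^2(I+1)^2+1)}{\eta}G_l^2\nonumber\\
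&\qquad\quad+\frac{\rho_f(4K\beta^2+K+\beta)}{K\eta}W_l^2+\frac4\eta J_l^2\Big).
\end{align}

\begin{theorem}\label{main}
Under Assumptions 1--3, for every $0<\eta\le\frac1{2\beta}$ and every $T\ge1$,
\begin{equation}\label{bound}
\frac1T\sum_{t=1}^T\E\Vert\nabla F(\w_t)\Vert^2\le\frac34B.
\end{equation}
In particular, the left-hand side is strictly less than $B$ whenever $B>0$.
\end{theorem}

\begin{proof}
The proof is given in Appendix B.
\end{proof}

The last assertion is \cite[Theorem~1]{source}. The case $B=0$, in which all weights and gradients vanish, is tacitly excluded there, since the strict inequality would read $0<0$.

\begin{remark}\label{literal}
If the weight bound also holds at $\w^*$, then \eqref{Gc} is not needed. Since $\nabla F(\w^*)=0$, smoothness gives
\[
\E\Vert\nabla F(\w_t)\Vert^2\le\beta^2\,\E\Vert\w_t-\w^*\Vert^2\le4\beta^2W^2\le W^2/\eta^2.
\]
The left-hand side is also at most $G^2$ by Jensen's inequality. It is therefore at most the geometric mean of the two bounds, which is $GW/\eta\le(G^2+4W^2)/(4\eta)\le B/4$.
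\end{remark}

\begin{remark}
Lemma~\ref{round} does not involve $T$, $I$, $\rho_f$ or $q$, and its proof never uses steps 3 and 4 of the scheme. The dependence of $B$ on these parameters is thus slack, and does not by itself measure their effect on training. Indeed, for $\eta\le1$ we have $B\ge G^2$, which bounds $\Vert\nabla F\Vert^2$ at every model, trained or not. The server update is needed only to reach the learning rates $1<\eta\le\frac1{2\beta}$. An objection in the same spirit was made to a bound for progressive training in \cite[Appendix~A]{szlendak}.
\end{remark}

\section{Numerical Example}
The following instance is not needed for the proof. It shows that \eqref{oneround} can be nearly attained, and that the original theorem fails if one grants neither \eqref{Gc} nor the weight bound at $\w^*$.

Take $K=I=L_c=1$, $L=2$, $T=q=8$, $\rho_f=\frac12$ and $\eta=100$, with exact gradients and no dropout. The client has $1024$ weights, the first of which is $x$, and the server has one. Let $F(\w)=200\sin(x/200)$, so that $\beta=\frac1{200}$ and $\eta=\frac1{2\beta}$. Initially $x$ and the server weight are zero, the other weights are equal, and $\Vert\w_1\Vert=1$.

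The target number of zeros is $1024\rho_t=512-(8-t)^3$, so pruning is triggered in every round. All importance scores are zero, and we break ties by pruning lower indices first. Then $x$ is always masked, the quantized update is zero, and $\Vert\nabla F(\w_t)\Vert^2=1$ for all $t$. Each round removes at most a fraction $\rho_t$ of the equal nonzero weights, so the pruning assumption holds along the run. Moreover, $\vartheta=200$, the quantization constant of \cite{source} is $\sum_lJ_l^2\le1025/(4\cdot255^2)<1$, and we may take $\sigma_l=0$ and $(W_1,W_2)=(1,0)$.

With the per-layer bounds $(G_1,G_2)=(1,0)$, Lemma~\ref{round} gives $1.03$, against the true value $1$. The choice $(G_1,G_2)=(0,1)$ satisfies \eqref{G} but not \eqref{Gc}, and it gives $B<0.6$, which is below the true value.

\section{Conclusion}
We proved the convergence bound of Zhang, Ni and Wang by reading the server-side gradient off one server update. The proof keeps the original constants and learning-rate range, uses half of the assumptions, and bounds each round separately. Quantifying the true cost of pruning, quantization and infrequent aggregation would require a bound that improves on \eqref{oneround}.

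\appendix

\subsection{Proof of Lemma 1}
By \eqref{loss}, Assumptions 2 and 3, and Jensen's inequality,
\begin{equation}\label{jensen}
\Vert\nabla_cF(\w)\Vert\le G_c,\qquad\Vert\nabla_sF(\w)\Vert\le G\qquad\text{for all }\w.
\end{equation}
Write $\rms{X}=(\E\Vert X\Vert^2)^{1/2}$, which is a norm. By \eqref{W}, each of $\w_{k,t}$, $\w_t$, $\w_{s,t}$ and $\w_{s,t+1}$ has this norm at most $W$.

Let $\E_t$ denote expectation given the history before round $t$. Assumption 2 gives $\E_t[\g_{s,k,t}]=\nabla_sF_k(\w_{k,t})$, so \eqref{loss} and \eqref{server} yield the identity
\begin{align}\label{identity}
\eta\nabla_sF(\w_t)={}&\E_t[\w_{s,t}-\w_{s,t+1}]\nonumber\\
&+\frac\eta K\sum_{k=1}^K\big(\nabla_sF_k(\w_t)-\nabla_sF_k(\w_{k,t})\big).
\end{align}
Taking norms, we obtain
\begin{align}\label{step}
&\eta\rms{\nabla_sF(\w_t)}\nonumber\\
&\overset{(a)}{\le}\rms{\w_{s,t}-\w_{s,t+1}}+\frac{\eta\beta}{K}\sum_{k=1}^K\rms{\w_t-\w_{k,t}}\nonumber\\
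&\overset{(b)}{\le}2W+2\eta\beta W\overset{(c)}{\le}3W,
\end{align}
where (a) uses the triangle inequality, conditional Jensen and Assumption 1; (b) uses the weight bounds above; and (c) uses $\eta\le\frac1{2\beta}$.

Thus $\rms{\nabla_sF(\w_t)}$ is at most $3W/\eta$ by \eqref{step} and at most $G$ by \eqref{jensen}, so its square is at most $3GW/\eta$. Adding $\E\Vert\nabla_cF(\w_t)\Vert^2\le G_c^2$ gives \eqref{oneround}.\hfill$\blacksquare$

\subsection{Proof of Theorem 1}
By Lemma~\ref{round}, each summand $\E\Vert\nabla F(\w_t)\Vert^2$ is at most
\begin{equation}
G_c^2+\frac{3GW}{\eta}
\overset{(a)}{\le}\frac34\Big(\frac{\eta^2+1}{\eta}G_c^2+\frac{G^2+4W^2}{\eta}\Big)
\overset{(b)}{\le}\frac34B,
\end{equation}
where (a) uses $2\eta\le\eta^2+1$ and $4GW\le G^2+4W^2$. For (b), all terms of \eqref{B} are nonnegative, while $4\beta^2+1\ge1$ and $8(I+1)^2\ge1$. Averaging over $t$ gives \eqref{bound}.\hfill$\blacksquare$

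\begin{thebibliography}{9}

\bibitem{splitfed}
C.~Thapa, M.~A.~P. Chamikara, S.~Camtepe, and L.~Sun, ``SplitFed: When federated learning meets split learning,'' in \emph{Proc. AAAI}, 2022.

\bibitem{source}
J.~Zhang, W.~Ni, and D.~Wang, ``Federated split learning with model pruning and gradient quantization in wireless networks,'' arXiv:2412.06414, 2024.

\bibitem{yu}
H.~Yu, S.~Yang, and S.~Zhu, ``Parallel restarted SGD with faster convergence and less communication: Demystifying why model averaging works for deep learning,'' in \emph{Proc. AAAI}, 2019, arXiv:1807.06629.

\bibitem{adaptsfl}
Z.~Lin, G.~Qu, W.~Wei, X.~Chen, and K.~K. Leung, ``AdaptSFL: Adaptive split federated learning in resource-constrained edge networks,'' arXiv:2403.13101, 2024.

\bibitem{splitcom}
T.~Li, Y.~Tang, Y.~Song, C.~Wu, X.~Liu, P.~Li, and X.~Chen, ``SplitCom: Communication-efficient split federated fine-tuning of LLMs via temporal compression,'' arXiv:2602.10564, 2026.

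\bibitem{splitlite}
T.~Li, Y.~Tang, Q.~Guo, and X.~Chen, ``SplitLite: Low-rank residual compression for split learning,'' arXiv:2608.23018, 2026.

\bibitem{szlendak}
R.~Szlendak, E.~Gasanov, and P.~Richt\'arik, ``Understanding progressive training through the framework of randomized coordinate descent,'' arXiv:2306.03626, 2023.

\end{thebibliography}

\end{document}
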